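# On Zero-Initialized Attention: A Short Proof of the Prompt and Gating Factor Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diep et al. (2025) state that least squares recovers the prompts and the gating factor of zero-initialized attention at the rate $\sqrt{\log(n)/n}$ in Voronoi loss, even when the number of prompts is overspecified. We give a short, self-contained proof based on one identity: the prompt branch is a linear image of the gradient of a cumulant generating function. A scalar Taylor expansion and a residue then give the required inverse inequality. The identity also shows that the theorem is false as printed, because convolving the prompt measure with itself and halving the gate leaves the model unchanged. We therefore prove the stated rate towards the finite set of parameters that generate the data, under non-degeneracy conditions that cannot be dropped. When the true parameter is identifiable, this is the original conclusion. The result for non-linear prompts follows by a change of variables.

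## 1 Introduction

LLaMA-Adapter (Zhang et al., 2024) fine-tunes a frozen language model by adding learnable prompts to its attention layers. The prompts have their own softmax, whose output is multiplied by a gate $\tanh(\alpha)$ initialized at zero. Diep et al. (2025) model this mechanism as a mixture-of-experts regression. Their main result, Theorem 4.2, gives the rate $\sqrt{\log(n)/n}$ for the least squares estimator of the prompts and of $\alpha$.

The hard part is an inverse inequality, which bounds the parameter error by the regression error. Their argument, the only one we know of for this model, expands the numerator and denominator of the softmax separately, each over two kinds of Voronoi cells. It tracks ten families of coefficients and asserts that seven families of functions are linearly independent. It needs a separate identifiability argument, and the calculation is repeated for non-linear prompts.

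We instead integrate the regression function once. This turns the vector-valued ratio into the scalar function $\tanh(\alpha)\log Z$, where $Z$ is linear in the prompt measure. Only $Z$ has to be expanded. The gate is separated from the prompts by the fact that $Z\log Z$ is not an entire function.

The printed statement has no identifiability hypothesis, and Section 3 shows that it is false without one. What we prove is a corrected statement. It keeps the estimator, the loss (with the total mass fixed), the rate, and an arbitrary amount of overspecification.

**Contribution.** **(i)** We prove the inverse inequality in about a page, and the regression rate by an elementary covering argument. No result of Diep et al. is used, and the inputs need not be bounded or have any moments. **(ii)** We give counterexamples to the printed statement and a checkable condition for identifiability. **(iii)** We deduce the non-linear case from the linear one.

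**Organization.** Section 2 discusses earlier work. Section 3 gives the identity and the counterexamples. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. We put $t=\tanh(\alpha)$, with matching subscripts. Convergence in $C^1_{\rm loc}$ means that functions and their gradients converge uniformly on compact subsets of $\mathbb R^d$. The symbol $\mathcal O_P$ has its usual meaning.

## 2 Related Work

**Rates in overspecified mixtures.** Expanding to second order, normalizing, and passing to a limit is a standard route to inverse inequalities (Chen, 1995; Nguyen, 2013), and we follow it too. Voronoi losses are due to Manole and Ho (2022). Le et al. (2025) applied them to prefix tuning, and Diep et al. (2025) to the present model. Our regression bound uses the usual basic-inequality argument for least squares (van de Geer, 2000).

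**Identifiability under softmax gating.** Nguyen et al. (2023) account for the translation invariance of the softmax in their losses. The closest counterexample to ours is that of Zhang and Zhang (2026). They refute inverse inequalities for overfitted softmax mixtures by duplicating every expert with a common shift of its gate slope. Here a prompt determines both the slope and the expert, which rules out that duplication when the value matrix is injective. Our example uses the gating factor instead.

**Tools.** Softmax attention appears as the gradient of a log-sum-exp function in Ramsauer et al. (2021). Fefferman and Markel (1993) identify neural networks through their complex singularities. Our residue argument adapts the classical proof that the logarithm is not a rational function.

## 3 Zero-Initialized Attention meets Cumulant Generating Functions

**The model.** Given prompts $p_i\in\mathbb R^d$, biases $b_i\in\mathbb R$ and a gating factor $\alpha$, the regression function of Diep et al. is

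$$
f_{G,\alpha}(x)=f_{\rm pre}(x)+\tanh(\alpha)\sum_{i=1}^{\ell}\frac{\exp((Bp_i)^\top x+b_i)}{\sum_{k=1}^{\ell}\exp((Bp_k)^\top x+b_k)}\,Cp_i. \tag{1}
$$

The pre-trained part $f_{\rm pre}$ and the matrices $B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{d'\times d}$ are known.

Adding a constant to all the biases does not change (1), so the total mass of $\sum_i e^{b_i}\delta_{p_i}$ cannot be estimated. We therefore take the mixing measure to be

$$
G=\sum_{i=1}^\ell w_i\delta_{p_i},\qquad w_i=\frac{e^{b_i}}{\sum_k e^{b_k}}.
$$

Up to a constant factor in the loss, this amounts to rescaling the fitted measure to the mass of the true one.

**Connection to cumulant generating functions.** Put

$$
Z_G(u)=\sum_{i=1}^\ell w_ie^{p_i^\top u},\qquad \Psi_{G,\alpha}=\tanh(\alpha)\log Z_G.
$$

Then $\Psi_{G,\alpha}(0)=0$, and differentiation gives

$$
f_{G,\alpha}(x)=f_{\rm pre}(x)+C\,(\nabla\Psi_{G,\alpha})(B^\top x). \tag{2}
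$$

**A counterexample.** Since $Z_{G*G}=Z_G^2$, replacing $G$ by $G*G$ and $t$ by $t/2$ does not change (2). For instance, let $d=d'=1$ and $B=C=1$, and consider

$$
G_1=\tfrac12\delta_{-1}+\tfrac12\delta_{1},\quad t_1=\tfrac12,
\qquad\text{and}\qquad
G_2=\tfrac14\delta_{-2}+\tfrac12\delta_{0}+\tfrac14\delta_{2},\quad t_2=\tfrac14 .
$$

Both give the regression function $f_{\rm pre}(x)+\frac12\tanh(x)$, and hence the same law for the data. If four prompts are fitted, both satisfy the hypothesis of Theorem 4.2 of Diep et al. No estimator can converge to both $\alpha_1$ and $\alpha_2$, so that theorem is false as printed. The faulty step is the claim, at the end of their Appendix A.1, that equal regression functions have equally many prompts.

**Degenerate cases.** There are four simpler obstructions. Each changes the parameter without changing (1), and so destroys identifiability whenever the parameter space contains the modified point.

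1. If $\alpha=0$, replace $G$ by any other measure.
2. If there is a single prompt $p$, replace $(p,t)$ by $(rp,t/r)$ with $r$ near $1$.
3. If $Cv=0$ for some $v\ne0$, translate every prompt by $v$.
4. If $Bv=0$ for some $v\neq0$, replace an atom $w\delta_p$ by $\frac w2(\delta_{p+v}+\delta_{p-v})$. Overspecification leaves room for the extra atom.

## 4 Convergence Rates for Prompts and Gating Factor

### 4.1 Linear Prompts

**Problem setting.** We observe

$$
Y_m=f_{G_*,\alpha_*}(X_m)+\varepsilon_m,\qquad m\in[n].
$$

The inputs are i.i.d. with law $\mu$, and $\mu_n$ is their empirical measure. Given the inputs, the errors are i.i.d. $\mathcal N(0,\nu^2I_{d'})$. The measure $G_*=\sum_{j=1}^Lw_{*,j}\delta_{p_{*,j}}$ has $L$ distinct atoms. We abbreviate $f_*=f_{G_*,\alpha_*}$ and $\Psi_*=\Psi_{G_*,\alpha_*}$.

Fix any $L'\ge L$. Let $\mathcal P$ be the set of pairs $(G,\alpha)$ with $\ell\le L'$, all $(b_i,p_i)\in\Theta$, and $\alpha\in\Omega$. We assume:

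- **(C1)** $\Theta\subset\mathbb R\times\mathbb R^d$ and $\Omega\subset\mathbb R$ are compact, and $(G_*,\alpha_*)\in\mathcal P$.
- **(C2)** A real-analytic function on $\mathbb R^d$ that vanishes $\mu$-almost everywhere is zero.
- **(C3)** $\alpha_*\ne0$, $L\ge2$, and $B$ and $C$ are injective.

The proof of Diep et al. already invokes (C1) and $\alpha_*\neq0$. Condition (C2) holds if $\mu$ has a density or if its support has an interior point. Some such condition is needed, as a point mass $\mu$ shows. Condition (C3) excludes exactly the four degenerate cases above.

**Least squares estimator.** Let $(\widehat G_n,\widehat\alpha_n)$ be any measurable minimizer of $\sum_{m=1}^n\|Y_m-f_{G,\alpha}(X_m)\|^2$ over $\mathcal P$. We need its regression error only at the observed inputs.

**Proposition 4.1.** *Under (C1), and for every $\mu$,*

$$
\|f_{\widehat G_n,\widehat\alpha_n}-f_*\|_{L^2(\mu_n)}=\mathcal O_P\big(\sqrt{\log(n)/n}\big).
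$$

The proof is in Appendix A.3.

**Voronoi loss.** Let $G_0=\sum_j\pi_j\delta_{q_j}$ be written with distinct atoms. Let $\mathcal C_j$ be the set of indices $i$ for which $q_j$ is a nearest atom to $p_i$. The loss of Diep et al. is

$$
\mathcal D(G,G_0)=\sum_j\Big|\sum_{i\in\mathcal C_j}w_i-\pi_j\Big|
+\sum_{j:|\mathcal C_j|=1}\sum_{i\in\mathcal C_j}w_i\|p_i-q_j\|
+\sum_{j:|\mathcal C_j|>1}\sum_{i\in\mathcal C_j}w_i\|p_i-q_j\|^2 .
$$

Let $\mathcal E$ be the set of pairs in $\mathcal P$ whose regression function equals $f_*$ $\mu$-almost everywhere. The true parameter is *identifiable* if $\mathcal E=\{(G_*,\alpha_*)\}$. Put

$$
\Delta(G,\alpha)=\inf_{(G_0,\alpha_0)\in\mathcal E}\big[\mathcal D(G,G_0)+|\alpha-\alpha_0|\big].
$$

**Theorem 4.2.** *Under (C1)–(C3), $\Delta(\widehat G_n,\widehat\alpha_n)=\mathcal O_P(\sqrt{\log(n)/n})$. In particular, if the true parameter is identifiable, then*

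$$
\mathcal D(\widehat G_n,G_*)=\mathcal O_P\big(\sqrt{\log(n)/n}\big),\qquad
|\widehat\alpha_n-\alpha_*|=\mathcal O_P\big(\sqrt{\log(n)/n}\big).
$$

The proof is in Appendix A.1. Identifiability cannot be dropped from the second statement: all points of $\mathcal E$ give the same law for the data, so no estimator is consistent at two of them. The next result shows that $\mathcal E$ is finite and often a single point. It is not used to prove the theorem.

**Proposition 4.3.** *Under (C1)–(C3), $\mathcal E$ has at most $L'-1$ points. If $L'<L(L+1)/2$, the true parameter is identifiable whenever the true prompts are affinely independent. For the same range of $L'$, it is identifiable for Lebesgue-almost every choice of true prompts and biases, in any dimension.*

The proof is in Appendix A.4. The threshold $L(L+1)/2$ is sharp for large $\Theta$ and $\Omega$, because $G_**G_*$ has at most that many atoms.

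### 4.2 Non-Linear Prompts

**Problem setting.** Each prompt now passes through a map $\sigma:\mathbb R^d\to\mathbb R^d$. The regression function becomes $g_{G,\alpha}=f_{\sigma G,\alpha}$, where $\sigma G=\sum_iw_i\delta_{\sigma(p_i)}$. The data are generated from $g_{G_*,\alpha_*}$, and $(\widetilde G_n,\widetilde\alpha_n)$ is the least squares estimator over $\mathcal P$.

**Theorem 4.4.** *Assume (C1)–(C3), and that the true parameter is identifiable in this model. Let $\sigma$ be continuous and injective. Suppose that, for some $c>0$ and every $j$,*

$$
\|\sigma(p)-\sigma(p_{*,j})\|\ge c\,\|p-p_{*,j}\|\quad\text{for all } p \text{ near } p_{*,j}. \tag{3}
$$

*Then $\mathcal D(\widetilde G_n,G_*)+|\widetilde\alpha_n-\alpha_*|=\mathcal O_P(\sqrt{\log(n)/n})$.*

The proof is in Appendix A.2. It uses no derivatives of $\sigma$, so it covers coordinatewise leaky ReLU as well as $\tanh$. Smoothness and injectivity, which Diep et al. assume, do not suffice for the inverse inequality. Take $\sigma(p)=p^3$ and bounded inputs. Moving a true prompt from $0$ to $h$ changes the loss by order $|h|$, but changes $g$ by only $O(|h|^3)$.

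## 5 Conclusion and Limitations

Writing the prompt branch as the gradient of $\tanh(\alpha)\log Z_G$ reduces the inverse inequality to one expansion and one residue. It also exposes the convolution symmetry that the original statement overlooks.

As in the original work, the constants depend on the true parameter. Condition (C2) is sufficient, and we do not claim it is the weakest possible. Condition (C3) excludes a single attention head with low-rank projections, where the prompts are in general not identifiable. We do not address whether the logarithmic factor is needed.

## References

- Chen, J. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 1995.
- Diep, N. T., Nguyen, H., Nguyen, C., Le, M., Nguyen, D. M. H., Sonntag, D., Niepert, M., and Ho, N. On zero-initialized attention: Optimal prompt and gating factor estimation. *ICML*, 2025. arXiv:2502.03029.
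- Fefferman, C. and Markel, S. Recovering a feed-forward net from its output. *NIPS*, 1993.
- Le, M., Nguyen, C., Nguyen, H., Tran, Q., Le, T., and Ho, N. Revisiting prefix-tuning: Statistical benefits of reparameterization among prompts. *ICLR*, 2025. arXiv:2410.02200.
- Manole, T. and Ho, N. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.
- Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.
- Nguyen, H., Nguyen, T., and Ho, N. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023. arXiv:2305.03288.
- Nguyen, X. Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics*, 2013.
- Ramsauer, H., et al. Hopfield networks is all you need. *ICLR*, 2021.
- van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
- Varadarajan, V. S. On the convergence of sample probability distributions. *Sankhyā*, 1958.
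- Zhang, R., et al. LLaMA-Adapter: Efficient fine-tuning of large language models with zero-initialized attention. *ICLR*, 2024.
- Zhang, Y. and Zhang, Q. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265, 2026.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.2

Until the last paragraph of this subsection, $(\mu_n)$ is any deterministic sequence of probability measures converging weakly to $\mu$.

**Lemma A.1.** *Let $\psi_n\to\psi$ in $C^1_{\rm loc}$, where $\psi$ is real-analytic and $\psi(0)=0$. If $\|C(\nabla\psi_n)(B^\top\cdot)\|_{L^2(\mu_n)}\to0$, then $\psi=0$.*

*Proof.* For every continuous, compactly supported $\chi\ge0$,

$$
\int\chi(x)\,\|C(\nabla\psi)(B^\top x)\|^2\,d\mu=\lim_n\int\chi(x)\,\|C(\nabla\psi_n)(B^\top x)\|^2\,d\mu_n=0 .
$$

By (C2), $C(\nabla\psi)(B^\top x)=0$ for all $x$. Since $C$ is injective and $B^\top$ is onto, $\nabla\psi=0$. ∎

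**Lemma A.2.** *If $G$ is not a point mass, then $Z_G\log Z_G$ does not extend to an entire function on $\mathbb C^d$.*

*Proof.* Choose $v\in\mathbb R^d$ so that the numbers $p_i^\top v$ are not all equal, and put $z(s)=Z_G(sv)$. By Hadamard's theorem, a zero-free entire function bounded in modulus by $e^{c|s|}$ has the form $e^{a+bs}$. But $(\log z)''(0)=\operatorname{Var}_G(p^\top v)>0$. Hence $z$ has a zero $s_0\in\mathbb C$.

Suppose $z\log z=h$ on $\mathbb R$ with $h$ entire. Then $(h/z)'=z'/z$ on $\mathbb R$, and therefore as meromorphic functions on $\mathbb C$. At $s_0$ the left side, being a derivative, has residue $0$. The residue of the right side is the order of the zero, which is positive. This is a contradiction. ∎

**Inverse inequality.** We claim that there is $c>0$ such that, for all large $n$,

$$
\|f_{G,\alpha}-f_*\|_{L^2(\mu_n)}\ge c\,\Delta(G,\alpha)\qquad\text{for all }(G,\alpha)\in\mathcal P. \tag{4}
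$$

Suppose not. Along a subsequence there are $(G_n,\alpha_n)\in\mathcal P$ with $\Delta_n:=\Delta(G_n,\alpha_n)>0$ and

$$
\|f_{G_n,\alpha_n}-f_*\|_{L^2(\mu_n)}=o(\Delta_n). \tag{5}
$$

Write $G_n=\sum_iw_{n,i}\delta_{p_{n,i}}$, $Z_n=Z_{G_n}$ and $\Psi_n=\Psi_{G_n,\alpha_n}$. We pass to further subsequences without relabeling.

**Step 1: The limit point.** By (C1), we may assume that the number of prompts is constant and that the biases, prompts and gating factors converge. Call the limit $(G_0,\alpha_0)\in\mathcal P$, with associated functions $Z_0$ and $\Psi_0$.

The sequence $\Delta_n$ is bounded. So by (2) and (5), Lemma A.1 applies to $\Psi_n-\Psi_*$ and gives $\Psi_0=\Psi_*$. In particular $(G_0,\alpha_0)\in\mathcal E$. Comparing Hessians at the origin and using (C3),

$$
t_0\operatorname{Cov}(G_0)=t_*\operatorname{Cov}(G_*)\ne0 .
$$

Thus $t_0\ne0$, and $G_0$ is not a point mass.

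**Step 2: Expansion of $Z_n$.** Write $G_0=\sum_j\pi_j\delta_{q_j}$ with distinct atoms. The weights $w_{n,i}$ are bounded away from zero by (C1), so each $p_{n,i}$ converges to some $q_j$. For large $n$, the Voronoi cells are therefore $\mathcal C_j=\{i:p_{n,i}\to q_j\}$. Put $h_{n,i}=p_{n,i}-q_j$ for $i\in\mathcal C_j$, and define

$$
P_{n,j}(u)=\sum_{i\in\mathcal C_j}w_{n,i}\Big(1+h_{n,i}^\top u+\tfrac12(h_{n,i}^\top u)^2\Big)-\pi_j,
\qquad
\rho_n=|\alpha_n-\alpha_0|+\sum_j\|P_{n,j}\|_1 .
$$

Here $\|P\|_1$ is the sum of the absolute values of the coefficients of $P$. Clearly $\rho_n\to0$.

The constant term of $P_{n,j}$ is $\sum_{i\in\mathcal C_j}w_{n,i}-\pi_j$. If $\mathcal C_j=\{i\}$, its linear coefficients form the vector $w_{n,i}h_{n,i}$. For every cell, the coefficients of $u_1^2,\dots,u_d^2$ add up to $\frac12\sum_{i\in\mathcal C_j}w_{n,i}\|h_{n,i}\|^2$. Hence

$$
0<\Delta_n\le\mathcal D(G_n,G_0)+|\alpha_n-\alpha_0|\le2\rho_n,
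\qquad
\sum_iw_{n,i}\|h_{n,i}\|^2\le2\rho_n. \tag{6}
$$

Expand each $e^{h_{n,i}^\top u}$ to second order. Uniformly on compact subsets of $\mathbb C^d$,

$$
Z_n(u)-Z_0(u)=\sum_jP_{n,j}(u)\,e^{q_j^\top u}+O\Big(\sum_iw_{n,i}\|h_{n,i}\|^3\Big).
$$

The remainder is $o(\rho_n)$, by (6) and $h_{n,i}\to0$. We may assume that $P_{n,j}/\rho_n\to P_j$ and $(\alpha_n-\alpha_0)/\rho_n\to a$, where

$$
|a|+\sum_j\|P_j\|_1=1. \tag{7}
$$

Then $(Z_n-Z_0)/\rho_n$ converges to the entire function $H(u)=\sum_jP_j(u)e^{q_j^\top u}$. The convergence is locally uniform on $\mathbb C^d$, so it also holds in $C^1_{\rm loc}$ by Cauchy's estimates.

**Step 3: Separating the gate from the prompts.** Since $\Psi_*=\Psi_0$ and $Z_0>0$ on $\mathbb R^d$,

$$
\frac{\Psi_n-\Psi_*}{\rho_n}
=\frac{t_n}{\rho_n}\log\Big(1+\frac{Z_n-Z_0}{Z_0}\Big)+\frac{t_n-t_0}{\rho_n}\log Z_0
\;\longrightarrow\;
t_0\frac{H}{Z_0}+a(1-t_0^2)\log Z_0
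$$

in $C^1_{\rm loc}$. The limit is real-analytic, and it vanishes at the origin because the left side does. By (2), (5) and (6), Lemma A.1 applies again and gives

$$
t_0H+a(1-t_0^2)\,Z_0\log Z_0=0\quad\text{on }\mathbb R^d .
$$

As $H$ is entire and $|t_0|<1$, Lemma A.2 forces $a=0$. As $t_0\ne0$, it follows that $H=0$.

Take any $v$ for which the numbers $q_j^\top v$ are distinct. Comparing growth as $s\to\infty$ in $\sum_jP_j(sv)e^{sq_j^\top v}=0$ shows that each polynomial $s\mapsto P_j(sv)$ is zero. Such $v$ are dense, so every $P_j=0$. This contradicts (7) and proves (4).

**Conclusion.** Almost surely, the empirical measures of an i.i.d. sample converge weakly to its law (Varadarajan, 1958). So (4) holds along almost every input sequence, with a constant that may depend on the sequence. Hence

$$
\sup_n\frac{\Delta(\widehat G_n,\widehat\alpha_n)}{\|f_{\widehat G_n,\widehat\alpha_n}-f_*\|_{L^2(\mu_n)}+n^{-1}}<\infty\quad\text{almost surely}.
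$$

The ratio is therefore $\mathcal O_P(1)$, and Proposition 4.1 completes the proof. ∎

### A.2 Proof of Theorem 4.4

The pair $(\sigma\widetilde G_n,\widetilde\alpha_n)$ is a least squares estimator in the linear model with compact parameter set $\{(b,\sigma(p)):(b,p)\in\Theta\}$. In that model, $(\sigma G_*,\alpha_*)$ satisfies (C3) and is identifiable. Theorem 4.2 gives the stated rate for $\mathcal D(\sigma\widetilde G_n,\sigma G_*)+|\widetilde\alpha_n-\alpha_*|$.

Suppose $(G,\alpha)\in\mathcal P$ and $\mathcal D(\sigma G,\sigma G_*)$ is sufficiently small. The weights are bounded away from zero, so each $\sigma(p_i)$ is close to some $\sigma(p_{*,j})$. A continuous injection on a compact set has a continuous inverse, so $p_i$ is close to $p_{*,j}$. The Voronoi cells before and after applying $\sigma$ therefore agree, and (3) gives

$$
\mathcal D(G,G_*)\le\max(1,c^{-2})\,\mathcal D(\sigma G,\sigma G_*).
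$$

This applies to $\widetilde G_n$ with probability tending to one. ∎

### A.3 Proof of Proposition 4.1

Condition on the inputs and let $n\ge2$. No constant below depends on the inputs. Let

$$
V=\big\{(f_{G,\alpha}(X_m)-f_*(X_m))_{m\in[n]}:(G,\alpha)\in\mathcal P\big\}\subset\mathbb R^{nd'}.
$$

**Step 1: A net of polynomial size.** Fix $\ell\le L'$. The $i$-th softmax weight at $X_m$ is

$$
\Big(1+\sum_{j\ne i}e^{z_{mij}}\Big)^{-1},\qquad z_{mij}=(B(p_j-p_i))^\top X_m+b_j-b_i .
$$

Let $\lambda(z)=e^z/(1+e^z)$. The derivative of this weight in $z_{mij}$ has absolute value at most $\lambda'(z_{mij})$. The weight is thus $1$-Lipschitz in each $\lambda(z_{mij})$.

Classify the parameters by rounding down, to multiples of $1/n$, the number $\alpha$, the coordinates of the prompts, and all the $\lambda(z_{mij})$. Within a class, each $f_{G,\alpha}(X_m)$ varies by $O(1/n)$.

There are $O(n^{\ell d+1})$ roundings of $\alpha$ and the prompts. The remaining roundings are determined by the $M\le\ell^2n^2$ inequalities

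$$
z_{mij}\ge\log\frac{k}{n-k},\qquad 1\le k<n,
$$

which are linear in the $D=\ell(d+1)$ biases and prompt coordinates. After lowering the thresholds slightly, every pattern of truth values that occurred is realized on an open cell. Since $M$ hyperplanes cut $\mathbb R^D$ into at most $\sum_{r\le D}\binom Mr\le(M+1)^D$ open cells (Matoušek, 2002, Section 6.1), the number of classes is polynomial in $n$.

Choosing one point from each class, for each $\ell$, gives an $\eta_n$-net $N$ of $V$ with $\eta_n=O(n^{-1/2})$ and $|N|\le n^{\kappa}$ for a constant $\kappa$.

**Step 2: The basic inequality.** Let $\varepsilon\in\mathbb R^{nd'}$ be the noise vector. Put $S_n=\max_{v\in N}|\langle\varepsilon,v\rangle|/\|v\|$, with $0/0=0$. A Gaussian union bound gives $\mathbb P(S_n>\nu s)\le2n^\kappa e^{-s^2/2}$, so $S_n=\mathcal O_P(\sqrt{\log n})$. Also $\eta_n\|\varepsilon\|=\mathcal O_P(1)$.

Let $\widehat v\in V$ correspond to the estimator. Since $0\in V$, we have $\|\varepsilon-\widehat v\|\le\|\varepsilon\|$. Expanding the square and approximating $\widehat v$ by a point of $N$,

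$$
\|\widehat v\|^2\le2\langle\varepsilon,\widehat v\rangle\le2S_n(\|\widehat v\|+\eta_n)+2\eta_n\|\varepsilon\| .
$$

Hence $\|\widehat v\|=\mathcal O_P(\sqrt{\log n})$. Dividing by $\sqrt n$ gives the result. ∎

### A.4 Proof of Proposition 4.3

**Finiteness.** As in Lemma A.2, fix $v$ and a zero $s_0$ of $z(s)=Z_{G_*}(sv)$, of order $m\geq1$. Let $(G,\alpha)\in\mathcal E$, and let $k\ge0$ be the order of $y(s)=Z_G(sv)$ at $s_0$. Lemma A.1, applied to constant sequences, gives $\Psi_{G,\alpha}=\Psi_*$. Thus $t\,y'/y=t_*\,z'/z$, and taking residues at $s_0$ gives

$$
tk=t_*m .
$$

In particular $k\ge1$. The function $y$ is a non-zero combination of at most $L'$ distinct exponentials, so the Vandermonde determinant shows that $k\le L'-1$. The integer $k$ determines $t$ and $Z_G=Z_{G_*}^{k/m}$, and hence $(G,\alpha)$. So $|\mathcal E|\le L'-1$.

**Uniqueness.** Suppose that we can arrange $m=1$, and that the sums $p_{*,i}+p_{*,j}$ with $i\le j$ are distinct. Then $G$ is the $k$-fold convolution of $G_*$, which has at least $L(L+1)/2$ atoms if $k\ge2$. So $L'<L(L+1)/2$ forces $k=1$. It remains to check these two conditions in each case.

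If the prompts are affinely independent, the sums are distinct. Choose $v$ with $(p_{*,j}-p_{*,1})^\top v=1$ for all $j\ge2$. Then

$$
z(s)=e^{s\,p_{*,1}^\top v}\big(w_{*,1}+(1-w_{*,1})e^s\big),
$$

and all its zeros are simple.

For almost every choice of prompts, the sums are distinct, and so are the first coordinates $\xi_1,\dots,\xi_L$ of the prompts. Let $v$ be the first coordinate vector. Up to a zero-free factor, $z(s)$ equals $e^{b_{*,1}}+\phi(s)$, where

$$
\phi(s)=\sum_{j\ge2}e^{b_{*,j}+(\xi_j-\xi_1)s}.
$$

A multiple zero requires $-e^{b_{*,1}}$ to be a critical value of $\phi$. A non-constant entire function has at most countably many critical values. So, with the other parameters fixed, at most countably many values of $b_{*,1}$ are exceptional, and Fubini's theorem completes the proof. ∎
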